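# The Optimal Learning Curve of Self-training Linear Classifiers on High-dimensional Gaussian Mixture Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-training (ST) repeatedly refits a classifier to its own predictions on unlabeled data. For a binary Gaussian mixture in dimension $N\to\infty$, with $\alpha N$ fresh points per round, Takahashi (2022) predicted that many weakly regularized rounds align a linear classifier with the optimal direction. We prove this prediction. We then determine the best performance of ST over all convex losses, pseudo-labelers, selection thresholds and ridge schedules. Let $M_T$ be the squared cosine with the optimal direction after $T$ rounds. If $\alpha\le1$, no protocol achieves $M_T\to1$. If $\alpha>1$, the optimum is

$$\frac1{1-M_T}=\beta\Big[(\alpha-1)\kappa T+\Big(\kappa-\frac{\kappa'}{\kappa}\Big)\log T\Big]+O(1),$$

where $\beta$ is the signal-to-noise ratio and $\kappa,\kappa'$ are explicit Gaussian integrals. An explicit least-squares protocol attains this curve and reaches the Bayes error under any label imbalance. For balanced labels, the leading term is that of a Bayes-optimal learner which discards exactly $N$ points of every batch.

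**Keywords:** semi-supervised learning, self-training, pseudo-labels, optimal learning curves, Gaussian min-max theorem

## 1 Introduction

Semi-supervised learning uses unlabeled data to compensate for a shortage of labels. One of its simplest methods is self-training (ST). A teacher assigns pseudo-labels to unlabeled points, a student is fitted to them, and the student becomes the next teacher. The user must choose the loss, the softness of the pseudo-labels, the threshold of pseudo-label selection (PLS) and the regularization, possibly anew in each round.

Takahashi (2022) studied these choices for ridge-regularized linear classifiers on Gaussian mixtures. That work has two main results. The first is a replica prediction for the high-dimensional limit of ST. The second, its Proposition 7, states that soft-label ST finds the optimal direction when the regularization vanishes and the rescaled time diverges. This statement is conditional on the replica prediction, on a formal series expansion, and on an assumed sign of the signal term. It does not say how many rounds a given accuracy requires. For imbalanced labels, two heuristics were proposed and tested numerically.

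In this work we remove these conditions and optimize over the whole family of algorithms. Our contributions are as follows.

- We prove the predicted limits of the weights, the bias and the generalization error for general convex losses, allowing hard labels and PLS (Theorem 1).
- We prove the alignment claim for the squared and cross-entropy losses, with an error bound at positive regularization that holds for all rounds (Theorem 2).
- Our main result is the optimal learning curve of ST (Theorem 3).
  - Perfect alignment is possible exactly when the batch size exceeds the dimension, $\alpha>1$.
  - In that case we find the optimum up to a bounded number of rounds, together with a protocol that attains it.
- For every label imbalance, we find the exact constant in the optimal $1/T$ decay of the excess error (Corollary 4). Under imbalance, prescribing the bias is strictly better than fitting it.

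Section 2 describes the model and Section 3 its high-dimensional limit. Section 4 analyzes the limit over many rounds. Section 5 gives the optimal protocol and treats label imbalance, and Section 6 concludes. All proofs are in the appendices.

### 1.1 Related works

The closest work is Takahashi (2022), whose model and algorithm we adopt. Oymak and Gulcu (2020) obtained sharp asymptotics for ST with the averaging estimator and balanced classes. Frei et al. (2022) proved sample-complexity upper bounds for gradient-based ST on balanced mixtures. Wu et al. (2026) derived risk recursions for self-trained linear regression on fresh Gaussian covariates. These works analyze particular rules and give no converse over losses and pseudo-labelers. Javanmard et al. (2025) showed that the posterior mean is the optimal relabeling function in a message-passing scheme that reuses one noisily labeled sample. Lelarge and Miolane (2019) computed the semi-supervised Bayes risk, which is our benchmark.

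Theorem 1 uses established methods. The round-by-round use of the convex Gaussian min-max theorem follows Chandrasekher et al. (2023). Writing the limit as a convex program in a Hilbert space follows Montanari et al. (2019) and Bellec and Koriyama (2023). Celentano et al. (2025) and Cui and Lu (2026) treat iterated optimization on reused data under smoothness assumptions.

Optimizing a learning rule by applying the Cauchy–Schwarz inequality to its limiting equations is also an established idea. See Kinouchi and Caticha (1992) for online learning, and Buhot and Gordon (1998), Bean et al. (2013), Mai and Liao (2019) and Taheri et al. (2020) for a single fit. The factor $\alpha-1$ is familiar from unregularized M-estimation (Donoho and Montanari, 2016). The new ingredient here is a teacher–student inequality that is valid at every ridge strength (Lemma 2) and remains tight when summed over arbitrarily many rounds.

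### 1.2 Notations

| Notation | Description |
|---|---|
| $\lvert\cdot\rvert$ | absolute value or Euclidean norm |
| $\lVert u\rVert$ | $(\mathbb E u^2)^{1/2}$ for a random variable $u$ |
| $g,g',g_1,g_2$ | standard Gaussian variables |
| $H(x)$ | $\mathbb P(g>x)$ |
| $t$, $T$ | index of a round, total number of rounds |
| $C$ | a positive constant that may change from line to line |

## 2 Problem setup

A data point is $\mathbf x=s\mu+\mathbf z\in\mathbb R^N$. The label $s\in\{\pm1\}$ has $\mathbb P(s=1)=\rho\in(0,1)$, the noise $\mathbf z\sim\mathcal N(0,I_N)$ is independent of $s$, and $|\mu|^2=\beta>0$. We put

$$V=4\rho(1-\rho),\qquad \gamma=\tfrac12\log\frac{\rho}{1-\rho}.$$

Each round receives $n$ new independent unlabeled points, where $n/N\to\alpha\in(0,\infty)$. ST proceeds as follows.

- *Step 0: Initialization.* Obtain a classifier $(\theta_0,\hat B_0)$ from labeled data.
- *Step 1: Pseudo-labeling.* In round $t$, compute the teacher logits $y_i=\theta_{t-1}\cdot\mathbf x_i+\hat B_{t-1}$ on the new batch.
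- *Step 2: Refitting.* Given $\Gamma_t\ge0$ and $\lambda_t>0$, obtain $(\theta_t,\hat B_t)$ by minimizing

$$\sum_{i=1}^n \mathbf 1\big(|y_i|>\Gamma_t|\theta_{t-1}|\big)\,l_t(y_i,\theta\cdot\mathbf x_i+B)+\frac{N\lambda_t}{2}|\theta|^2. \tag{1}$$

The function $l_t$ combines the pseudo-labeler, the link and the loss. The bias is either *fitted* in (1) or *prescribed*. A prescribed bias is set before the batch is seen, to a value that converges in probability to a constant.

A *protocol* is a sequence of choices of $l_t,\Gamma_t,\lambda_t$ and the bias rule. It does not depend on $N$, but it may depend on $T$ and on all limiting parameters.

This is the model of Takahashi (2022) with the noise rescaled to unit variance. In the notation of that paper, $\alpha=\alpha_U$, $\beta=1/\Delta$ and $\theta=\sqrt{\Delta/N}\,\mathbf w$. Its ridge strength is $\Delta\lambda_t$ and its threshold is $\sqrt\Delta\,\Gamma_t$.

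The *state* of a classifier $(\theta,B)$ is $(r,a,B)$, where $r=|\theta|$ and $a=\mu\cdot\theta/|\theta|$. We write

$$b=\sqrt{\beta-a^2},\qquad M=a^2/\beta=1-b^2/\beta .$$

Thus $M$ is the squared cosine between $\theta$ and $\mu$. The following assumptions hold throughout.

**Assumption 1.** The initial classifier is independent of the unlabeled data. Its state converges in probability to $(r_0,a_0,B_0)$ with $r_0>0$ and $0<a_0<\sqrt\beta$.

**Assumption 2.** Each $l_t(y,x)$ is Borel, convex in $x$, and satisfies $0\le l_t(y,x)\le C_t(1+x^2+y^2)$. For $y$ outside a Lebesgue null set, all the functions $l_t(\cdot,x)$ are continuous at $y$.

Mignacco et al. (2020) give the limiting state of ridge-regularized supervised learning. Assumption 2 covers the squared, cross-entropy and hinge losses, with soft or hard labels.

### 2.1 Generalization error

A classifier in state $(r,a,B)$ has error

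$$\mathcal E=\rho H(a+B/r)+(1-\rho)H(a-B/r). \tag{2}$$

For $a>0$, the choice $B/r=\gamma/a$ gives the Bayes rule based on $\theta\cdot\mathbf x$. We denote its error by $\mathcal E_*(a)$ and extend $\mathcal E_*$ to $0$ by continuity. Every classifier has $\mathcal E\ge\mathcal E_*(|a|)$, and the Bayes error of the mixture is $\mathcal E_*(\sqrt\beta)$.

## 3 Sharp asymptotics of ST

### 3.1 The effective problem

Fix one round, drop its index, and let the teacher have state $(r,a,\bar B)$ with $r,b>0$. For independent $s,g_1,g',g$, put

$$h=as+g_1,\quad h'=bs+g',\quad y=rh+\bar B,\quad \ell(x)=\mathbf 1(|y|>\Gamma r)\,l(y,x).$$

**Definition 1 (Effective problem).** Minimize

$$\alpha\,\mathbb E\,\ell(ch+dh'+B+\sigma g+u)+\frac\lambda2(c^2+d^2+\sigma^2)\quad\text{subject to}\quad\sqrt\alpha\,\|u\|\le\sigma. \tag{3}$$

The variables are the reals $c,d,\sigma$, a square-integrable function $u$ of $(s,g_1,g',g)$, and $B$ if the bias is fitted.

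The round is *regular* if a minimizer exists, all minimizers share the same $(c,d,B,\sigma)$, and $(c,d,\sigma)\ne0$. The next state is then $(r',a',B)$, where

$$r'=\sqrt{c^2+d^2+\sigma^2},\qquad a'=(ca+db)/r'. \tag{4}$$

A protocol is regular if all its rounds are. Regularity only excludes a zero weight vector and an infinite or undetermined bias. We verify it for every protocol for which we give a guarantee. We write $(r_t,a_t,B_t)$, $b_t$, $M_t$ and $\mathcal E_t$ for the deterministic sequences generated by (4).

### 3.2 Self-consistent equations

**Definition 2 (Self-consistent equations).** Let $g_2$ be independent of $(s,g_1)$. For reals $c,p,B$ and $\tau,\chi>0$, put $L=\lambda\chi$, $\zeta=pb^2s+\tau g_2$, and

$$u=\arg\min_{v\in\mathbb R}\Big\{\frac{v^2}{2\chi}+\ell(ch+\zeta+B+v)\Big\}.$$

The self-consistent equations are

$$\alpha\mathbb E[us]=p,\qquad \alpha\mathbb E[u^2]=\tau^2-p^2b^2>0,\qquad \alpha\mathbb E[uh]=Lc,\qquad \alpha\mathbb E[ug_2]=(L-1)\tau, \tag{5}$$

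together with $\mathbb Eu=0$ if the bias is fitted.

**Lemma 1.** Every minimizer of (3) has either $d=\sigma=0$ or $\sigma>0$. Those with $\sigma>0$ correspond to the solutions of the self-consistent equations through $d=pb$ and $\tau^2=d^2+\sigma^2$. If such a solution exists and $l(y,\cdot)$ is differentiable and strictly convex, the round is regular.

In particular, $b_t>0$ for all $t$.

**Theorem 1.** For a regular protocol and every fixed $t\ge1$, the state of $(\theta_t,\hat B_t)$ converges in probability to $(r_t,a_t,B_t)$ as $N\to\infty$. Its error converges in probability to $\mathcal E_t$. Moreover, with the parameters of round $t$ and $p=d/b$,

$$\theta_t=p\mu+\frac{c-pa}{r}\,\theta_{t-1}+\frac{\sigma}{\sqrt N}\,\mathbf z_t+o_{\mathbb P}(1) \tag{6}$$

in Euclidean norm, where the $\mathbf z_t\sim\mathcal N(0,I_N)$ are independent.

See Appendix A for the proofs. Equations (5) are the replica equations of Takahashi (2022) with the conjugate parameters eliminated. Theorem 1 establishes Prediction 3 of that paper, and (6) is the Gaussian recursion of its Predictions 1 and 2. We do not address its Prediction 4 on training logits.

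## 4 Analysis of the self-consistent equations

### 4.1 Small regularization

We first consider soft labels produced by the model's own link:

$$l(y,x)=G(x)-G(y)-G'(y)(x-y),\qquad 0<G''\le1,\quad |G'''|\le G''. \tag{7}$$

The choice $G(x)=x^2/2$ gives the squared loss. The choice $G(x)=\log(1+e^x)$ gives the cross-entropy loss with sigmoid pseudo-labels, up to a term independent of $x$.

**Theorem 2.** Use the loss (7), a fitted bias, and a fixed threshold $\Gamma$ with $2\alpha H(\Gamma)>1$. There are $\bar\lambda,c_1,c_2>0$ such that every schedule with $0<\lambda_t\le\bar\lambda$ is regular and satisfies, for all $t\ge1$,

$$a_t\ge a_0,\qquad 1-M_t\le(1-c_1\lambda_t)(1-M_{t-1})+c_2\lambda_t^2 .$$

In addition, $r_t\le(1-c_1\lambda_t)r_{t-1}$, and $B_t$ converges.

See Appendix B for the proof. Without PLS the hypothesis is simply $\alpha>1$. For constant $\lambda$, the theorem gives

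$$1-M_t\le e^{-c_1\lambda t}+(c_2/c_1)\lambda .$$

Letting $\lambda\to0$ and $\lambda t\to\infty$ proves Proposition 7 of Takahashi (2022) for these losses, without its Assumptions 2 and 3. The schedule $\lambda_t=2/(c_1(t+t_0))$, with $t_0$ large, gives $1-M_t=O(1/t)$.

### 4.2 The optimal learning curve

We now optimize over protocols. For $x>0$, let

$$Q(x)=\mathbb E\tanh^2\big(xs+\sqrt x\,g+\gamma\big).$$

We consider three nested classes of regular protocols. Each has a function $\kappa(\cdot)$ and two constants $s_0,W$.

| Class | Protocols | $\kappa(x)$ | $s_0$ | $W$ |
|---|---|---|---|---|
| All | no restriction | $Q(x)$ | $0$ | $1$ |
| Fit | bias fitted in every round | $Q(x)-(2\rho-1)^2$ | $2\rho-1$ | $V$ |
| Lin | bias fitted, $\Gamma_t=0$, $l_t=\frac12(x-y)^2$ | $V^2x/(1+Vx)$ | $2\rho-1$ | $V$ |

In each case $\kappa(\cdot)$ is smooth and $0<\kappa(x)\le W\le1$. Without an argument, $\kappa$ and $\kappa'$ mean $\kappa(\beta)$ and $\kappa'(\beta)$.

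**Theorem 3 (Main result).** Fix one of the three classes, and let $M_T^*$ be the supremum of $M_T$ over it.

1. If $\alpha\le1$, then for every $T$,
$$1-M_T^*\ge\min\Big\{1-M_0,\ \frac1{8\beta+2}\Big\}.$$
2. If $\alpha>1$, then as $T\to\infty$,
$$\frac1{1-M_T^*}=\beta\Big[(\alpha-1)\kappa T+\Big(\kappa-\frac{\kappa'}\kappa\Big)\log T\Big]+O(1). \tag{8}$$
Protocol 1 of Section 5, which does not depend on $T$, satisfies the same expansion.

See Appendices C and D for the proof. The $O(1)$ term depends only on $\alpha,\beta,\rho,M_0$. Hence there is a constant $t_0$ such that, for every $T$, Protocol 1 after $T+t_0$ rounds is better aligned than any protocol of the class after $T$ rounds.

The converse rests on the following inequality, in which neither the loss nor $\lambda$ appears. For a round with $\sigma>0$, define

$$j=\frac p\tau,\qquad \varsigma=1-j^2b^2\in(0,1],\qquad(\cos\varphi,\sin\varphi)=\frac{(c,\tau)}{r'},\qquad D=a\sin\varphi-jb^2\cos\varphi .$$

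Here $\varphi$ is the angle between the teacher and the student.

**Lemma 2.** The next state satisfies $b'^2=\varsigma b^2+D^2$. If $j\ne0$, then with $\hat\kappa=\kappa(\beta-\varsigma b^2)$,

$$\alpha\varsigma\ \ge\ \frac{j^2}{\hat\kappa}+\Big(\varsigma\cos\varphi-\frac{jWD}{\hat\kappa}\Big)^2. \tag{9}$$

The left side of (9) is the budget supplied by the batch. The first term on the right pays for new information about $\mu$. The second pays for reproducing the teacher, and it tends to $1$ for any improving round as $b\to0$. This leaves $\alpha-1$ for learning.

For comparison, take $\rho=1/2$ and $\mu$ uniform on its sphere. By Lelarge and Miolane (2019), the Bayes estimator from $\alpha_LN$ labeled and $\alpha TN$ unlabeled points satisfies

$$\frac M{1-M}=\beta\big[\alpha_L+\alpha T\,Q(\beta M)\big].$$

Thus it has $1/(1-M)\sim\beta\alpha\kappa T$ with $\kappa=Q(\beta)$. By (8), the best ST loses exactly $N$ points per round at leading order.

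## 5 The optimal protocol and label imbalanced cases

Let $\alpha>1$, and let the teacher have limiting state $(r,a,\bar B)$ with $a>0$. Define

$$P(h)=\tanh(ah+\gamma)-s_0\quad\text{(All, Fit)},\qquad P(h)=\frac{Va(h-s_0a)}{1+Va^2}\quad\text{(Lin)}.$$

**Protocol 1.** In each round put $\kappa_a=\kappa(a^2)$ and $\varepsilon=W-\kappa_a$, and compute

$$L=\frac{(\alpha-1)Wb^2}{1+(\alpha+1)Wb^2},\qquad k=1-L,\qquad f=1+kb^2\varepsilon,$$

$$j=\Big(\frac{\alpha-k^2}{\alpha b^2+f^2/\kappa_a+k^2b^4\varepsilon}\Big)^{1/2},\qquad c=\frac{aWjf}{\kappa_aL},\qquad \eta=\frac{j(1+kb^2W)}{k\kappa_a},\qquad B=\frac{\gamma(c^2+1)}{ca+jb^2}.$$

Use $\Gamma=0$, $\lambda=L(\alpha-k)/k$, and $l(y,x)=\frac12(x-\psi(y))^2$ with the pseudo-labeler

$$\psi(y)=ch+\eta P(h)+jb^2s_0+B,\qquad h=(y-\bar B)/r .$$

In class All, prescribe the bias to be $B$. In class Fit, fit it. In class Lin, use the same $\lambda$ with $\psi(y)=y$.

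For large $t$, the ridge strength is $\lambda_t\sim(\alpha-1)W/(\kappa t)$. The pseudo-label is an affine function of $h+(\eta/c)P(h)$, where $\eta/c\sim1/(\sqrt\beta\,\kappa t)$. In classes All and Fit, the protocol therefore copies the teacher's logit and adds a small multiple of the posterior mean of the label.

Alignment alone does not ensure a small error. In Theorem 2, the norm vanishes when $\sum_t\lambda_t=\infty$, while the bias converges. If the limiting bias is nonzero, the error tends to that of a constant classifier. This is the failure under imbalance identified by Takahashi (2022). Protocol 1 avoids it by keeping the threshold optimal in every round.

**Corollary 4.** Let $\alpha>1$ and $\rho\in(0,1)$. In each of the classes All and Fit,

$$\inf\mathcal E_T-\mathcal E_*(\sqrt\beta)=\sqrt{\frac V{8\pi\beta}}\;\frac{e^{-\beta/2-\gamma^2/(2\beta)}}{(\alpha-1)\kappa T}+O\Big(\frac{\log T}{T^2}\Big),$$

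and Protocol 1 satisfies the same expansion.

We have $\kappa_{\rm Lin}<\kappa_{\rm Fit}$, because the posterior mean is not affine. Thus no ridge schedule for plain least-squares ST attains the optimal constant. Also $\kappa_{\rm All}-\kappa_{\rm Fit}=(2\rho-1)^2$. This is the exact gain from not fitting the bias, and it gives a quantitative reason for the bias-fixing heuristic of Takahashi (2022).

## 6 Summary and conclusion

We proved the high-dimensional limit of ST and its alignment under small regularization. We then determined the optimal learning curve up to a bounded number of rounds. Refitting spends $N$ points of each batch on reproducing the teacher, and a suitable soft pseudo-labeler uses the remaining points optimally.

The results take $N\to\infty$ before $T\to\infty$ and use fresh batches. Protocol 1 is tuned with the limiting parameters of the model. The $O(1)$ term in (8) is not identified, so the exact optimum for small $T$ remains open. The optimal curve when data are reused is also open.

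## Appendix A. Proofs of Lemma 1 and Theorem 1

Convexity and Assumption 2 imply that every subgradient of $l(y,\cdot)$ at $x$ is bounded by $C(1+|x|+|y|)$. Hence the objective in (3) is convex and continuous.

### A.1 Proof of Lemma 1

Write $X=ch+dh'+B+\sigma g+u$. The constraint in (3) defines a convex cone. A feasible point is therefore optimal if and only if there is $R\in L^2$ with $-R\in\partial\ell(X)$ almost surely such that

$$\lambda c=\alpha\mathbb E[Rh],\qquad\lambda d=\alpha\mathbb E[Rh'],\qquad A:=\lambda\sigma-\alpha\mathbb E[Rg]\ge\sqrt\alpha\|R\|,\qquad \sigma A=\alpha\mathbb E[Ru], \tag{10}$$

and $\mathbb ER=0$ if the bias is fitted.

Suppose $\sigma=0$, so that $u=0$. If $d\ne0$, then $X$ has a density given $h$, and $\ell$ is almost surely differentiable at $X$. Then $R$ is independent of $g$, so $A=0$ and $R=0$. This forces $d=0$, a contradiction.

Suppose $\sigma>0$. Then $R\ne0$, since otherwise $\lambda\sigma^2=0$. Equality holds throughout

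$$\sigma A=\alpha\mathbb E[Ru]\le\alpha\|R\|\|u\|\le\sigma A .$$

Hence $u=\chi R$ for some $\chi>0$, $\alpha\mathbb Eu^2=\sigma^2$, and $A=\sigma/\chi$.

Put $p=d/b$ and $g_2=(dg'+\sigma g)/\tau$, so that $dh'+\sigma g=\zeta$. The relation $u=\chi R$ says that $u$ is the minimizer in Definition 2. In particular, $u$ is a function of $(h,\zeta)$, and so

$$\mathbb E[ug]=\frac\sigma\tau\mathbb E[ug_2],\qquad \mathbb E[ug']=\frac d\tau\mathbb E[ug_2].$$

Now $A=\sigma/\chi$ becomes the fourth equation of (5). Given this, the first two equations of (10) become the third and first equations of (5). Conversely, the same substitutions turn a solution of (5) into a feasible point satisfying (10).

Finally, strict convexity of the penalty makes $(c,d,\sigma)$ unique. If $l(y,\cdot)$ is strictly convex, $X$ is unique on the selected event, which has positive probability. Differentiability then determines $R$, hence $\chi$ and $u$, hence $B$. ∎

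### A.2 Proof of Theorem 1

We use the convex Gaussian min-max theorem (Thrampoulidis et al., 2015) in the following form. Let a matrix $Z$ and vectors $\mathbf g,\tilde{\mathbf g}$ have independent standard Gaussian entries. Let $S_1,S_2$ be compact convex sets and let $\phi$ be continuous and concave. Define

$$\Phi=\min_{w\in S_1}\max_{v\in S_2}\{v\cdot Zw+\phi(v)\},\qquad \tilde\Phi=\min_{w\in S_1}\max_{v\in S_2}\{|w|\,\mathbf g\cdot v+|v|\,\tilde{\mathbf g}\cdot w+\phi(v)\}.$$

Then $\mathbb P(|\Phi-x|>\epsilon)\le2\,\mathbb P(|\tilde\Phi-x|\ge\epsilon)$ for all real $x$ and $\epsilon>0$.

We argue by induction on $t$. The teacher is independent of the batch. By conditioning and passing to almost surely convergent subsequences, we may treat it as deterministic with a convergent state.

*Reduction.* Let $e_1=\theta_{t-1}/|\theta_{t-1}|$, and let $e_2$ be the unit vector along the component of $\mu$ orthogonal to $e_1$. Write $\theta=ce_1+de_2+w$ with $w\perp e_1,e_2$, and put $h_i=\mathbf x_i\cdot e_1$, $h_i'=\mathbf x_i\cdot e_2$. The remaining coordinates form a standard Gaussian $n\times(N-2)$ matrix $Z$, independent of $(s_i,h_i,h_i')_i$. With $\ell_i$ the $i$-th loss in (1), set

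$$\Lambda(\mathbf f)=\frac1N\sum_i\ell_i(ch_i+dh_i'+B+f_i),\qquad F_N(c,d,B,\sigma)=\min_{|w|\le\sigma}\Lambda(Zw).$$

The function $F_N$ is jointly convex. Minimizing (1) is equivalent to minimizing $F_N+\frac\lambda2(c^2+d^2+\sigma^2)$ with $\sigma\ge0$, and $\sigma=|w|$ at the optimum.

*Gaussian comparison.* Fix $(c,d,B,\sigma)$. Let $\mathcal B$ be the centered ball of radius $(1+\sigma+\sigma\sqrt\alpha)\sqrt N$ in $\mathbb R^n$. By the subgradient bound, $\Lambda$ has a Lipschitz constant $R_N=O_{\mathbb P}(N^{-1/2})$ on $\mathcal B$, independent of $Z$. The function $\phi(v)=\min_{\mathbf f\in\mathcal B}\{\Lambda(\mathbf f)-v\cdot\mathbf f\}$ is continuous and concave. By the minimax theorem,

$$\max_{|v|\le R_N}\{v\cdot\mathbf f+\phi(v)\}=\Lambda(\mathbf f)\qquad(\mathbf f\in\mathcal B).$$

Apply the comparison conditionally on $(s_i,h_i,h_i')_i$, with $S_1,S_2$ the balls of radii $\sigma,R_N$. With probability tending to one, $Z$ maps $S_1$ into $\mathcal B$, and then $\Phi=F_N$.

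In $\tilde\Phi$, the best $w$ of norm $\sigma'$ points along $-\tilde{\mathbf g}$, whatever $v$ is. Write $-\sigma'|\tilde{\mathbf g}||v|=\min_{|\mathbf u|\le\sigma'|\tilde{\mathbf g}|}\mathbf u\cdot v$ and use the minimax theorem again. With probability tending to one,

$$\tilde\Phi=\min_{0\le\sigma'\le\sigma}\tilde F_N(\sigma'),\qquad \tilde F_N(\sigma')=\min_{|\mathbf u|\le\sigma'|\tilde{\mathbf g}|}\Lambda(\sigma'\mathbf g+\mathbf u).$$

*The limit.* Let $X_0=ch+dh'+B+\sigma'g$. We claim that, in probability,

$$\tilde F_N(\sigma')\to\tilde F(\sigma'):=\min_{\sqrt\alpha\|u\|\le\sigma'}\alpha\mathbb E\,\ell(X_0+u).$$

The minimum is attained by weak compactness. For $\sigma'=0$ the claim is the law of large numbers, so let $\sigma'>0$.

For the upper bound, take a nearly optimal $u$ that satisfies the constraint strictly, and evaluate it at each sample. The resulting vector is feasible with probability tending to one, and its cost converges.

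For the lower bound, every $\chi>0$ gives

$$\tilde F_N(\sigma')\ge\frac1N\sum_i\min_{v\in\mathbb R}\Big\{\ell_i(X_{0,i}+v)+\frac{v^2}{2\chi}\Big\}-\frac{\sigma'^2|\tilde{\mathbf g}|^2}{2\chi N}.$$

The right side converges to $\alpha\mathbb E\min_v\{\ell(X_0+v)+v^2/(2\chi)\}-\sigma'^2/(2\chi)$. Since $u=0$ is strictly feasible, Lagrange duality shows that the supremum of this expression over $\chi$ is $\tilde F(\sigma')$.

These laws of large numbers allow the teacher's state to vary with $N$. Indeed, as functions of $(s,g_1,g',g)$, the summands have a common integrable bound. They converge almost surely by Assumption 2, because $y$ has a density and pointwise convergence of finite convex functions is locally uniform.

*Minimizers.* By the subgradient bound, $\tilde F_N$ and $F_N$ have $O_{\mathbb P}(1)$ Lipschitz constants on compact parameter sets. Thus $F_N\to\min_{\sigma'\le\sigma}\tilde F(\sigma')$ locally uniformly in probability. The penalty is strictly increasing in $\sigma$, so the penalized limit has the same minimizers $(c,d,B,\sigma)$ as (3). By regularity there is exactly one.

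By convexity, the finite-$N$ minimizers exist with probability tending to one and converge to this point. This proves convergence of the state, and (2) gives convergence of the error.

Finally, the law of the batch is invariant under rotations fixing $e_1,e_2$. Given the past, the direction of the optimal $w$ is therefore uniform on the unit sphere of $\{e_1,e_2\}^\perp$ (choose it so if $w=0$). On an enlarged probability space it equals $\Pi\mathbf z_t/|\Pi\mathbf z_t|$, where $\Pi$ projects onto that subspace and $\mathbf z_t$ is standard Gaussian and independent of the past. This vector is $\mathbf z_t/\sqrt N+o_{\mathbb P}(1)$, which proves (6). ∎

## Appendix B. Proof of Theorem 2

Consider one round whose teacher satisfies $0<r\le r_0$, $a_0\le a<\sqrt\beta$ and $|\bar B|\le K$. In this appendix, $C$ and the $O(\cdot)$ terms depend only on $\alpha,\beta,\rho,\Gamma,r_0,a_0$, and not on $K$. How small $\lambda$ must be may also depend on $K$ and $G$.

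Let $\omega=\mathbf 1(|h+\bar B/r|>\Gamma)$. Among intervals of a given length, the centered one has the largest Gaussian mass. Hence $\alpha\mathbb E\omega\ge2\alpha H(\Gamma)>1$.

### B.1 Regularity and smallness of the update

On a sublevel set of (3), the quantities $c,d,\sigma,\|u\|$ are bounded. So is $B$, because $l(y,x)\to\infty$ as $|x|\to\infty$. Thus a minimizer exists.

If $\sigma=0$, then $R$ in (10) is independent of $g$, so $R=0$ and $c=d=0$. This requires $G'(B)=G'(y)$ on $\{\omega=1\}$, which is impossible since $r>0$. By Lemma 1, the round is regular and (5) holds. Put

$$\delta=(c-r)h+B-\bar B+\zeta,\qquad \varrho=|c-r|+|B-\bar B|+\tau .$$

Comparing with the feasible point $(c,d,B,\sigma,u)=(r,0,\bar B,0,0)$ gives

$$\alpha\mathbb E[\omega\, l(y,y+\delta+u)]+\tfrac\lambda2(c^2+\tau^2)\le\tfrac\lambda2r^2 .$$

Hence $c^2+\tau^2\le r^2$. Since $l(y,y+z)\ge G''(0)e^{-|y|}(e^{-|z|}-1+|z|)$, we also have $\omega(\delta+u)\to0$ in probability as $\lambda\to0$, uniformly over the allowed teachers.

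We claim that $\varrho\to0$ uniformly. Take any sequence of teachers with $\lambda\to0$. Pass to a subsequence along which $a,r,\bar B,\bar B/r,c,d,\tau,B$ converge in $[-\infty,\infty]$ and $\omega(\delta+u)\to0$ almost surely. By (5), $\mathbb Eu^2\le\tau^2/\alpha$. Fatou's lemma then gives $\mathbb E[\omega\delta^2]\le\tau^2/\alpha$ in the limit, so the limiting $B$ is finite. On the other hand,

$$\mathbb E[\omega\delta^2]=\tau^2\mathbb E\omega+\mathbb E\big[\omega\big((c-r)h+B-\bar B+dbs\big)^2\big].$$

As $\alpha\mathbb E\omega>1$, we obtain $\tau=d=0$, and then $c=r$ and $B=\bar B$. This proves the claim.

### B.2 Linearization

We have $u=-\chi\omega[G'(y+\delta+u)-G'(y)]$, so $\delta+u$ lies between $0$ and $\delta$. Define the following function of $h$:

$$w=\frac{\chi\omega G''(y)}{1+\chi\omega G''(y)} .$$

Both $\log G''$ and $z\mapsto e^z/(1+e^z)$ are 1-Lipschitz. The mean value theorem and implicit differentiation give

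$$|u+w\delta|\le\delta^2,\qquad|\partial u/\partial\delta+w|\le|\delta| . \tag{11}$$

Gaussian integration by parts in the last equation of (5) now yields $\alpha\mathbb Ew=1-L+O(\varrho)$.

Put $\tilde\chi=\chi G''(\bar B)$, and note that $e^{-r_0|h|}\le G''(y)/G''(\bar B)\le e^{r_0|h|}$. Choose a constant $R_0$ so that the event $S=\{\omega=1,\ |h|\le R_0\}$ has $\alpha\mathbb P(S)\ge1+1/C$.

For small $\lambda$, the bound $\alpha\mathbb Ew\le1+O(\varrho)$ forces $\tilde\chi\le C$. Therefore $L=\lambda\tilde\chi/G''(\bar B)$ is small. Then $\alpha\mathbb Ew\ge1/2$, which forces $\tilde\chi\ge1/C$. Thus $1/C\le w\le1-1/C$ on $S$, and

$$\alpha\mathbb Ew^2\le1-\frac1C,\qquad \frac\lambda C\le L\le\frac{Ce^K}{G''(0)}\,\lambda . \tag{12}$$

Let $\langle\cdot,\cdot\rangle$ denote $\alpha\mathbb Ew$ times the covariance under the probability measure $w\,d\mathbb P/\mathbb Ew$. For an independent copy $(\tilde h,\tilde w)$ of $(h,w)$,

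$$\langle h,s\rangle=\frac{\alpha}{2\mathbb Ew}\,\mathbb E\Big[w\tilde w\,(h-\tilde h)\big(\tanh(ah+\gamma)-\tanh(a\tilde h+\gamma)\big)\Big].$$

The integrand is nonnegative, $a\ge a_0$, and $h$ has a bounded density. Restricting both copies to $S$ gives $\langle h,s\rangle\ge1/C$. Likewise $\langle h,h\rangle\ge1/C$. All covariances of $h$ and $s$ are at most $C$.

By (11), $\mathbb Eu=0$ gives $\mathbb E[w\delta]=O(\varrho^2)$. The third and first equations of (5) become

$$Lc=(r-c)\langle h,h\rangle-pb^2\langle h,s\rangle+O(\varrho^2),\qquad p=(r-c)\langle h,s\rangle-pb^2\langle s,s\rangle+O(\varrho^2).$$

The determinant $\mathcal D=\langle h,h\rangle(1+b^2\langle s,s\rangle)-b^2\langle h,s\rangle^2$ is at least $\langle h,h\rangle$. Solving,

$$r-c=\frac{1+b^2\langle s,s\rangle}{\mathcal D}Lc+O(\varrho^2),\qquad p=\frac{\langle h,s\rangle}{\mathcal D}Lc+O(\varrho^2). \tag{13}$$

Then $\mathbb E[w\delta]=O(\varrho^2)$ gives $B-\bar B=O(Lr+\varrho^2)$. The second equation of (5) gives

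$$\tau^2=\tau^2\alpha\mathbb Ew^2+O(L^2r^2+\varrho^3).$$

By (12), $\varrho\le C(Lr+\varrho^{3/2})$, and hence $\varrho\le CLr$ for small $\lambda$. Substituting this in (13) yields

$$c\ge r/2,\qquad r-c\ge Lr/C,\qquad p\ge Lr/C .$$

The last bound is the positivity of the signal term that was assumed by Takahashi (2022).

### B.3 Iteration

Since $r'\le c+\tau^2/(2c)$ and $a'=(a+pb^2/c)/\sqrt{1+\tau^2/c^2}$, we obtain $a'>0$ and

$$r'\le(1-L/C)r,\qquad|B-\bar B|\le C_1(r-r'),\qquad b'^2\le(1-L/C)b^2+CL^2, \tag{14}$$

where $C_1$ does not depend on $K$.

Take $K=|B_0|+C_1r_0$. Choose $\bar\lambda$ small enough for (14) to hold, and for its last inequality to give $b'\le b_0$ whenever $b\le b_0$. By induction, $r_t\le r_0$, $a_t\ge a_0$ and $|B_t|\le|B_0|+C_1(r_0-r_t)\le K$. Thus (14) holds in every round. Together with (12) it gives the stated inequalities, and the increments of $B_t$ are summable. ∎

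## Appendix C. Proofs of Lemma 2 and the converse part of Theorem 3

### C.1 Predictors

Let $\xi=s\nu+\mathbf g$, where $\nu\ne0$ and $\mathbf g$ is a standard Gaussian vector. Define

$$P=\mathbb E[s\mid\xi]-s_0=\tanh(\nu\cdot\xi+\gamma)-s_0\quad\text{(All, Fit)},\qquad P=\frac{V\nu\cdot(\xi-s_0\nu)}{1+V|\nu|^2}\quad\text{(Lin)}.$$

In class Lin, $P$ is the orthogonal projection of $s-s_0$ onto the affine functions of $\xi$. In all three classes $\mathbb E(s-s_0)^2=\mathbb E[(s-s_0)s]=W$, and

$$\mathbb EP^2=\mathbb E[Ps]=\mathbb E[P(s-s_0)]=\kappa(|\nu|^2),\qquad \mathbb E[P\mathbf g]=\big(W-\kappa(|\nu|^2)\big)\nu,\qquad\mathbb E[P\xi]=W\nu . \tag{15}$$

The first group of identities follows from the projection property and $s_0\mathbb EP=0$. For All and Fit, the second follows from Gaussian integration by parts, which gives $(1-Q(|\nu|^2))\nu$. For Lin it is immediate. The third follows from the first two.

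### C.2 Proof of Lemma 2

Put $\nu=(a,jb^2)$, $\mathbf g=(g_1,g_2)$ and $\xi=(h,\zeta/\tau)=s\nu+\mathbf g$. The coordinates of $\nu$ along the orthonormal vectors $(\cos\varphi,\sin\varphi)$ and $\mathbf e=(\sin\varphi,-\cos\varphi)$ are $a'$ and $D$. Hence $a'^2+D^2=|\nu|^2=\beta-\varsigma b^2$, which is the first claim.

Let $U=\alpha u/\tau$. Equations (5) read

$$\mathbb E[Us]=j,\qquad\mathbb EU^2=\alpha\varsigma,\qquad\mathbb E[U\mathbf g]=(Lc/\tau-ja,\ L-1).$$

The variable $U$ is a function of $\xi$. It is centered in class Fit, and centered and affine in class Lin. In each class, therefore, $\mathbb E[UP]=\mathbb E[Us]=j$.

Thus $U'=U-jP/\hat\kappa$ is orthogonal to $P$, and $\alpha\varsigma=j^2/\hat\kappa+\mathbb EU'^2$. By (15),

$$\mathbb E[U'\mathbf g]=\frac L\tau(c,\tau)-(0,\varsigma)-\frac{jW}{\hat\kappa}\,\nu .$$

The vector $\mathbf e$ is orthogonal to $(c,\tau)$, so projecting on it eliminates $L$. The Cauchy–Schwarz inequality gives

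$$\mathbb EU'^2\ge\big(\mathbb E[U'\,\mathbf e\cdot\mathbf g]\big)^2=\Big(\varsigma\cos\varphi-\frac{jWD}{\hat\kappa}\Big)^2 .\qquad∎$$

### C.3 One improving round

Consider a round with $b'<b$. Lemma 1 gives $\sigma>0$. Lemma 2 gives $|D|<|j|b^2$, so $j\ne0$, and the definition of $D$ gives $|a|\sin\varphi\le2|j|b^2$.

Put $J=j^2/\varsigma$. By (9), $j^2\le J\le\alpha$. Since $1/(\varsigma b^2)=1/b^2+J$,

$$\frac1{b'^2}=\frac1{b^2}+J-\frac{D^2}{\varsigma b^2b'^2}\ \le\ \frac1{b^2}+J-\frac{D^2}{b^4}. \tag{16}$$

In particular, no round increases $1/b^2$ by more than $\alpha$. Expanding the square in (9), and using $\varsigma,\hat\kappa,W\le1$, we also obtain

$$j^2\le\hat\kappa\varsigma(\alpha-1+j^2b^2)+\sin^2\varphi+2|jD| . \tag{17}$$

### C.4 The case $\alpha\le1$

Suppose an improving round has $b^2\le\beta/2$. Then $a^2\ge b^2$, so $\sin^2\varphi\le4j^2b^2$. Inequality (17) gives $j^2\le7j^2b^2$.

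Hence a round can improve only if $1/b^2\le\max\{7,2/\beta\}$, and after it $1/b'^2\le8+2/\beta$. Therefore $1/b_T^2\le\max\{1/b_0^2,\ 8+2/\beta\}$ for every $T$. This proves part 1.

### C.5 The case $\alpha>1$

From now on, constants depend only on $\alpha,\beta,\rho,M_0$. Consider an improving round with $b$ small. Then $\varsigma\ge1/2$, $\sin^2\varphi=O(b^4)$ and $\hat\kappa=\kappa-\kappa'b^2+O(b^4)$. Dividing (17) by $\varsigma$ gives

$$J(1-\hat\kappa b^2)\le(\alpha-1)\hat\kappa+C(b^4+|D|).$$

Put $A_0=(\alpha-1)\kappa$ and $A_1=(\alpha-1)(\kappa^2-\kappa')$. Then $J\le A_0+A_1b^2+C(b^4+|D|)$. Insert this in (16) and use $C|D|-D^2/b^4\le C^2b^4/4$. We obtain

$$\frac1{b'^2}\le\Psi\Big(\frac1{b^2}\Big),\qquad\Psi(x)=x+A_0+\frac{A_1}x+\frac C{x^2}, \tag{18}$$

whenever $1/b^2\ge x_*$, for a constant $x_*$. Enlarge $x_*$ so that $\Psi$ is increasing and $\Psi(x)\ge x+A_0/2$ on $[x_*,\infty)$. Then (18) also holds for rounds that do not improve.

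Let $x_0=\max\{1/b_0^2,\ x_*+\alpha\}$ and $x_t=\Psi(x_{t-1})$. By induction, every protocol of the class has $1/b_t^2\le x_t$. If $1/b_{t-1}^2\ge x_*$, this follows from (18). Otherwise $1/b_t^2\le x_*+\alpha\le x_t$.

Finally, for any sequence $x_t\to\infty$,

$$x_t=x_{t-1}+A_0+\frac{A_1}{x_{t-1}}+O(x_{t-1}^{-2})\quad\Longrightarrow\quad x_T=A_0T+\frac{A_1}{A_0}\log T+O(1). \tag{19}$$

Indeed, the recursion first gives $x_t\sim A_0t$ and then $x_t=A_0t+O(\log t)$. Hence $1/x_t-1/(A_0t)$ is summable, and (19) follows. Since $1/(1-M_T)=\beta/b_T^2$, this proves the upper bound in (8). ∎

## Appendix D. Proofs of the attainment part of Theorem 3 and Corollary 4

### D.1 Solution of the self-consistent equations

We first analyze Protocol 1 with the displayed pseudo-labeler $\psi$ in all three classes. Note that $0<L<1$. We claim that $(c,p,\tau,B,\chi)=(c,j,1,B,k/(\alpha-k))$ solves the self-consistent equations.

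We have $\lambda\chi=L$ and $\chi/(1+\chi)=k/\alpha$. For the squared loss, $U=\alpha u$ is therefore

$$U=k\big(\psi(y)-ch-\zeta-B\big)=\frac{jf}{\kappa_a}P(h)-kjb^2\big(s-s_0-P(h)\big)-kg_2 .$$

Apply (15) with $\xi=h$. The three terms are orthogonal. The variable $s-s_0-P(h)$ is orthogonal to $h$, and both its second moment and its inner product with $s$ equal $\varepsilon$. Hence

$$\mathbb E[Us]=jf-kjb^2\varepsilon=j,\qquad \mathbb EU^2=j^2\Big(\frac{f^2}{\kappa_a}+k^2b^4\varepsilon\Big)+k^2=\alpha(1-j^2b^2),$$

$$\mathbb E[Uh]=\frac{jfWa}{\kappa_a}=Lc,\qquad\mathbb E[Ug_2]=L-1 .$$

Also $\mathbb EU=0$ in classes Fit and Lin. This proves the claim, and the round is regular by Lemma 1. The next state has $r'=\sqrt{c^2+1}$, $a'=(ca+jb^2)/r'>0$ and $B/r'=\gamma/a'$.

In class Lin, $\psi$ is an increasing affine function of $y$. In ridge regression with a fitted bias, an increasing affine change of the targets only rescales the weights by a positive factor and changes the bias. The same holds for (3). Thus the protocol with $\psi(y)=y$ is regular and has the same sequence $a_t$.

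### D.2 Progress in every round

Put $\vartheta=a/(cjb^2)=\kappa_aL/(Wj^2fb^2)>0$. Then $D=-(1-\vartheta)jb^2\cos\varphi$. Since $f\ge1$ and $kb^2\varepsilon\le f$,

$$\alpha b^2\kappa_a+f^2+k^2b^4\varepsilon\kappa_a\le f\big(\alpha Wb^2+f+kb^2\kappa_a\big)\le f\big(1+(\alpha+1)Wb^2\big).$$

Together with $\alpha-k^2\ge\alpha-1$, this gives $j^2f\ge\kappa_aL/(Wb^2)$, that is, $\vartheta\le1$. Thus $|D|<jb^2$, and Lemma 2 gives $b'<b$. The map $b\mapsto b'$ is continuous on $(0,b_0]$, so $b_t\to0$.

### D.3 Expansion

The definition of $j$ gives

$$J=\frac{j^2}{1-j^2b^2}=\frac{(\alpha-k^2)\kappa_a}{f^2+k^2b^2\kappa_a+k^2b^4\varepsilon\kappa_a}.$$

As $b\to0$, we have $\alpha-k^2=(\alpha-1)(1+2Wb^2)+O(b^4)$, and the denominator is $1+(2W-\kappa_a)b^2+O(b^4)$. Hence

$$J=(\alpha-1)\kappa_a(1+\kappa_ab^2)+O(b^4)=A_0+A_1b^2+O(b^4).$$

Moreover $\vartheta=1+O(b^2)$, so $D=O(b^4)$. The identity in (16) now gives

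$$\frac1{b'^2}=\frac1{b^2}+A_0+A_1b^2+O(b^4).$$

By (19), Protocol 1 attains (8). This completes the proof of Theorem 3. ∎

### D.4 Proof of Corollary 4

Differentiating (2) at the optimal threshold gives

$$\mathcal E_*'(a)=-\sqrt{\frac V{2\pi}}\;e^{-a^2/2-\gamma^2/(2a^2)}<0 .$$

Every protocol has $\mathcal E_T\ge\mathcal E_*(|a_T|)\ge\mathcal E_*\big(\sqrt{\beta M_T^*}\big)$. By Section D.1, Protocol 1 has $\mathcal E_T=\mathcal E_*(a_T)$. By Theorem 3, both this $a_T$ and $\sqrt{\beta M_T^*}$ equal

$$\sqrt\beta-\frac1{2\sqrt\beta\,(\alpha-1)\kappa T}+O\Big(\frac{\log T}{T^2}\Big).$$

A Taylor expansion of $\mathcal E_*$ at $\sqrt\beta$ finishes the proof. ∎
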